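# A BEURLING–NIKOLSKII THRESHOLD FOR THE HALPERN-TYPE ALGORITHM ON SPECTRALLY COMPATIBLE SPLIT EQUILIBRIUM PROBLEMS WITH UNBOUNDED OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abed and Hashoosh proved strong convergence of a Halpern-type algorithm for split tri-equilibrium problems coupled by a bounded linear operator $A$. We determine how far boundedness can be relaxed by changing the step sizes and weights. We consider consistent, possibly nonlinear problems in which $A$ is closed and densely defined and the resolvents and the nonexpansive mapping preserve the low-frequency spectral subspaces. The starting point is assumed to satisfy $\|(A^*A)^nz_0\|^{1/n}=O(m_n)$ for a nondecreasing sequence $(m_n)$. If $\sum(nm_n)^{-1/2}=\infty$, random parameters whose law depends only on $(m_n)$ give almost sure strong convergence to the nearest solution of each such problem. If the series converges, there is a linear problem of this kind on which every choice of step sizes and weights fails. For $m_n=n\log^a(n+2)$ the critical exponent is therefore $a=2$, while quasi-analyticity ends at $a=1$.

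2020 Mathematics Subject Classification. 47J25; 47H09; 65J15; 30E10.

Key words and phrases. split equilibrium; Halpern iteration; unbounded operator; random step size; quasi-analytic vector; Krylov solvability.

## 1. INTRODUCTION

This paper studies split equilibrium problems whose coupling operator is unbounded. The split equilibrium problem was introduced by He [2]. Abed and Hashoosh [1] extended it to trifunctions and solved it by a Halpern-type iteration with a constant step $\varkappa<1/\|A\|^2$. They proposed weakening the requirement on $A$ by adapting the step size. Four lines of research bear on this proposal.

The first line concerns split problems with a bounded operator. Kazmi and Rizvi [3] combined the split equilibrium problem with a fixed point problem. López, Martín-Márquez, Wang and Xu [4] introduced a step size for split feasibility that does not use the value of $\|A\|$. These results still assume that $\|A\|$ is finite.

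The second line concerns linear equations with unbounded operators. A vector $z$ is *quasi-analytic* for $B$ if $\sum\|B^nz\|^{-1/n}=\infty$. For such data, Caruso and Michelangeli [5, 6] proved convergence of the conjugate gradient method for nonnegative self-adjoint operators, and Krylov solvability for self-adjoint and skew-adjoint operators. For nonnegative symmetric operators, moment theory also provides the larger class of Stieltjes vectors [7]. The operator that drives the algorithm of [1] is in general neither linear nor symmetric.

The third line concerns random step sizes. They accelerate gradient descent on quadratics [8], and Altschuler and Parrilo [9] extended this to separable convex functions by martingale arguments; see also [10]. We borrow their principle that the local behaviour of the operator is fixed before the next step is drawn.

The fourth line is weighted polynomial approximation, as developed by Keldysh [11], Beurling [12] and Nikolskii [13]. For regular weights $e^{-\Lambda(1-|z|)}$ on the disc, cyclicity of the atomic singular inner function is governed by the divergence of $\int_0\sqrt{\Lambda(t)/t}\,dt$; see [14, 15]. With $\Lambda(t)=\#\{n:m_n\le1/t\}$, this condition reads

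$$\sum_{n=1}^\infty\frac1{\sqrt{n\,m_n}}=\infty. \tag{N}$$

We show that (N) is also the exact threshold for the algorithm of [1], on problems that are spectrally compatible in the sense of Definition 3.1. To our knowledge, it has not previously been identified as the convergence threshold of a nonlinear iteration. The contributions are as follows.

- (C1) Under (N), we construct random parameters that give almost sure strong convergence on each spectrally compatible problem with $\|(A^*A)^nz_0\|^{1/n}=O(m_n)$ (Theorem 3.2).
- (C2) When (N) fails, we construct one such problem on which no step-size rule works, whether adaptive, random or combined with inertia (Theorem 3.3).
- (C3) We show that the range in (C1) contains starting points that are not quasi-analytic, and that compatibility cannot be omitted (Section 4).
- (C4) We deduce a sharp Krylov solvability criterion for a class of non-self-adjoint operators (Corollary 5.2).

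## 2. PRELIMINARIES

This section fixes the notation and states the standard results that we use. All Hilbert spaces are real. The letters $C$ and $c$ denote positive constants that may change from line to line.

Let $A:D(A)\subset\mathcal H_1\to\mathcal H_2$ be closed and densely defined, and put $B=A^*A$. Let $E_\lambda$ and $F_\lambda$ be the spectral projections of $A^*A$ and $AA^*$ for $[0,\lambda]$, with ranges $\mathcal H_1^\lambda$ and $\mathcal H_2^\lambda$. Put $\mathcal D_1=\bigcap_kD(B^k)$. A vector $x$ belongs to $\mathcal D_1$ exactly when $\|x-E_\lambda x\|=O(\lambda^{-k})$ for every $k$. Define $\mathcal D_2$ in the same way from $AA^*$.

The polar decomposition and the spectral theorem give the following facts.

**Lemma 2.1** (see [16]). *The operator $A$ maps $\mathcal H_1^\lambda$ into $\mathcal H_2^\lambda$ with norm at most $\sqrt\lambda$, maps $\mathcal D_1$ into $\mathcal D_2$, and satisfies $AE_\lambda x=F_\lambda Ax$ for $x\in D(A)$. The symmetric statements hold for $A^*$.*

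**Definition 2.2.** For a positive nondecreasing sequence $m=(m_n)_{n\ge1}$, let

$$\mathcal C_m(A)=\Big\{z\in\mathcal D_1:\ \sup_{n\ge1}\ \|B^nz\|^{1/n}/m_n<\infty\Big\}.$$

A mapping $S$ is *firmly nonexpansive* if $\|Sx-Sy\|^2\le\langle Sx-Sy,x-y\rangle$ for all $x,y$. In that case $I-S$ is firmly nonexpansive too.

**Lemma 2.3** ([17]). *If $V:\mathcal H\to\mathcal H$ is nonexpansive, then $\operatorname{Fix}(V)$ is closed and convex. If $x_n\rightharpoonup x$ and $x_n-Vx_n\to0$, then $Vx=x$.*

**Lemma 2.4** ([18]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\delta_n+e_n$, where $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$, $\limsup\delta_n\le0$ and $\sum|e_n|<\infty$. Then $a_n\to0$.*

**Lemma 2.5** (Ville's inequality [19]). *A nonnegative supermartingale $(Z_n)$ satisfies $\mathbb P(\sup_nZ_n>t)\le\mathbb EZ_0/t$ for all $t>0$.*

## 3. MAIN RESULTS

We formulate the problem and compare it with earlier work. We then prove that (N) is sufficient and that it is necessary.

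### 3.1. Problem Formulation

Let $\mathcal A_i\subset\mathcal H_i$ be nonempty, closed and convex. The split tri-equilibrium problem of [1] asks for $d\in\mathcal A_1\cap D(A)$ with $Ad\in\mathcal A_2$ such that

$$\beta_1(d,e)+\beta_2(a,d,e)\ge0,\qquad\theta_1(Ad,v)+\theta_2(u,Ad,v)\ge0$$

for all $a,e\in\mathcal A_1$ and $u,v\in\mathcal A_2$.

Fix $r>0$ and write $S_1=S_r^{\beta_1,\beta_2}$ and $S_2=S_r^{\theta_1,\theta_2}$ for the resolvents. We take the conclusion of [1, Lemma 2.7] as a standing assumption: each $S_i:\mathcal H_i\to\mathcal A_i$ is firmly nonexpansive, and its fixed points are the solutions of the corresponding equilibrium problem. For the usual monotone bifunctions this is proved in [20]. Our convergence proof applies to arbitrary firmly nonexpansive $S_1,S_2$.

Given a nonexpansive $\mathcal T:\mathcal A_1\to\mathcal A_1$, we seek a point of

$$\Omega=\{x\in D(A)\cap\mathcal A_1:\ \mathcal Tx=S_1x=x,\ S_2Ax=Ax\}.$$

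Put $U=\mathcal TS_1$ and $G=A^*(I-S_2)A$. With variable steps, the algorithm of [1] is

$$z_{n+1}=\alpha_nz_0+\varepsilon_nz_n+\rho_nU(z_n-\varkappa_nGz_n),\qquad\alpha_n+\varepsilon_n+\rho_n=1. \tag{3.1}$$

**Definition 3.1.** The problem is *spectrally compatible* if $\Omega\ne\emptyset$ and there is $\lambda_0>0$ such that, for all $\lambda\ge\lambda_0$,

$$S_1(\mathcal H_1^\lambda)\subset\mathcal H_1^\lambda,\qquad\mathcal T(\mathcal A_1\cap\mathcal H_1^\lambda)\subset\mathcal H_1^\lambda,\qquad S_2(\mathcal H_2^\lambda)\subset\mathcal H_2^\lambda.$$

If $A$ is bounded, every problem with $\Omega\neq\emptyset$ is spectrally compatible and $\mathcal C_m(A)=\mathcal H_1$. The setting of [1] is therefore a special case. The spectral projections appear only in the hypothesis and the analysis, and the algorithm never evaluates them.

### 3.2. Comparison with Existing Results

Table 1 places our results beside the closest convergence theorems.

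TABLE 1. Structural comparison.

| Work | Operator | Problem | Steps | Data |
|---|---|---|---|---|
| Abed–Hashoosh [1] | Bounded | Split tri-equilibrium | Constant | Arbitrary |
| López et al. [4] | Bounded | Split feasibility | Self-adaptive | Arbitrary |
| Caruso–Michelangeli [5, 6] | Nonnegative self-adjoint | Linear equation | Conjugate gradient | Quasi-analytic |
| This work | Closed, densely defined | Spectrally compatible split tri-equilibrium | Random | $\mathcal C_m(A)$, exactly when (N) holds |

The gain over quasi-analyticity has a simple source. On $\mathcal H_1^\lambda$, a single step is guaranteed to be nonexpansive when $\varkappa\le2/\lambda$. A random step is nonexpansive in mean square as soon as $\mathbb E\varkappa^2\le(2/\lambda)\mathbb E\varkappa$. Many short steps can therefore compensate for a few long ones. The task is to arrange this at all scales $\lambda$ at once.

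### 3.3. Convergence Analysis

**Theorem 3.2.** *Let $m$ be positive and nondecreasing, and suppose that (N) holds. There are random parameters $\varkappa_n>0$ and $\alpha_n\in(0,\frac12]$, with a law depending only on $m$, that have the following property.*

*For every spectrally compatible problem and every $z_0\in\mathcal C_m(A)$, the set $\Omega$ has a unique point $q$ nearest to $z_0$. The iteration (3.1) with $\rho_n=\frac12$ and $\varepsilon_n=\frac12-\alpha_n$ is well defined, and $\|z_n-q\|\to0$ almost surely.*

The exceptional null set may depend on the problem and on $z_0$. The weights constructed below almost surely satisfy conditions $(\zeta1)$–$(\zeta4)$ of [1].

*Proof.* **Step 1 (Spectral truncation).** Throughout, $\lambda\ge\lambda_0$. If $Ux=x$ and $p\in\Omega$, then

$$\|x-p\|^2\le\|S_1x-p\|^2\le\|x-p\|^2-\|x-S_1x\|^2.$$

Hence $\operatorname{Fix}(U)=\operatorname{Fix}(\mathcal T)\cap\operatorname{Fix}(S_1)$, and $\Omega$ is convex.

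Let $V$ be nonexpansive, and let $E$ be an orthogonal projection whose range is invariant under $V$. Then

$$\|(I-E)Vx\|\le\|Vx-VEx\|\le\|x-Ex\|.$$

If $Vx=x$, then $VEx$ is a point of the range of $E$ at least as close to $x$ as $Ex$, so $VEx=Ex$.

Apply these two observations to $U$ and $S_2$, and use Lemma 2.1. The first shows that $U$ and $G$ map $\mathcal D_1$ into itself, so (3.1) is well defined. The second shows that $E_\lambda\Omega\subset\Omega$.

The mappings $U$ and $G$ also preserve $\mathcal H_1^\lambda$. Since $I-S_2$ is firmly nonexpansive,

$$\|Gx-Gy\|^2\le\lambda\langle Gx-Gy,x-y\rangle\qquad(x,y\in\mathcal H_1^\lambda). \tag{3.2}$$

The set $\Omega^\lambda=\Omega\cap\mathcal H_1^\lambda$ is nonempty, closed and convex, and it contains $E_\lambda\overline\Omega$. Thus the metric projections $P_{\overline\Omega}$ and $P_{\Omega^\lambda}$ agree on $\mathcal H_1^\lambda$. For $q=P_{\overline\Omega}z_0$ and $q^\lambda=P_{\Omega^\lambda}E_\lambda z_0$, we obtain

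$$\|q-q^\lambda\|\le\|z_0-E_\lambda z_0\|. \tag{3.3}$$

In particular $q\in\mathcal D_1$. Since $E_\lambda q\in\Omega$, $E_\lambda q\to q$ and $AE_\lambda q=F_\lambda Aq\to Aq$, we have $q\in\Omega$.

Let $z_n^\lambda$ be the iterates obtained with the same parameters from the anchor and starting point $E_\lambda z_0$. We claim that

$$\lim_{\lambda\to\infty}z_n^\lambda=z_n\qquad\text{for each fixed }n. \tag{3.4}$$

Say that $x^\lambda\in\mathcal H_i^\lambda$ converges *rapidly* to $x\in\mathcal D_i$ if $\|x^\lambda-x\|=O(\lambda^{-k})$ for every $k$. This property is preserved by linear combinations, by $U$ and by $S_2$. It is preserved by $A$, because

$$\|Ax^\lambda-Ax\|\le\sqrt\lambda\,\|x^\lambda-E_\lambda x\|+\|F_\lambda Ax-Ax\|,$$

and likewise by $A^*$. Induction on $n$ gives (3.4).

**Step 2 (Convergence of each truncation).** Suppose that

$$\varkappa_n\to0,\qquad\alpha_n/\varkappa_n\to0,\qquad\sum\alpha_n=\infty. \tag{3.5}$$

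We show by the usual argument for Halpern iterations that $z_n^\lambda\to q^\lambda$. Write

$$x_n=z_n^\lambda,\qquad p=q^\lambda,\qquad g_n=(I-S_2)Ax_n,\qquad y_n=U(x_n-\varkappa_nGx_n).$$

For large $n$ we have $\varkappa_n\le\min\{1/\lambda,\varepsilon_n\}$. Since $\langle Gx_n,x_n-p\rangle\ge\|g_n\|^2$ and $\|Gx_n\|^2\le\lambda\|g_n\|^2$, it follows that

$$\|y_n-p\|^2\le\|x_n-p\|^2-\varkappa_n\|g_n\|^2.$$

Thus $(x_n)$ is bounded. For large $n$,

$$\begin{aligned}\|x_{n+1}-p\|^2&\le\|\varepsilon_n(x_n-p)+\tfrac12(y_n-p)\|^2+2\alpha_n\langle x_0-p,x_{n+1}-p\rangle\\&\le(1-\alpha_n)\|x_n-p\|^2+\alpha_n\delta_n,\end{aligned}$$

where

$$\delta_n=2\langle x_0-p,x_{n+1}-p\rangle-\frac{\varkappa_n}{2\alpha_n}\big(\|g_n\|^2+\|y_n-x_n\|^2\big).$$

Suppose that $\delta_n\ge c>0$ along a subsequence. Along it, $g_n\to0$ and $y_n-x_n\to0$. Consequently $Ux_n-x_n\to0$ and $x_{n+1}-x_n\to0$. By Lemma 2.3, a further subsequence converges weakly to some $x\in\Omega^\lambda$. Then $2\langle x_0-p,x-p\rangle\ge c$, which contradicts $p=P_{\Omega^\lambda}x_0$. Hence $\limsup\delta_n\le0$, and Lemma 2.4 gives $x_n\to p$.

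**Step 3 (Construction of the parameters).** Put

$$\mu_n=m_n\Big(\sum_{j\le n}(jm_j)^{-1/2}\Big)^2.$$

This sequence is nondecreasing, $\mu_n\ge n$, and $\mu_n/m_n\to\infty$. By (N) and the Abel–Dini theorem, $\sum(n\mu_n)^{-1/2}=\infty$. For $k\ge0$ let

$$N_k=\#\{n:\mu_n\le4^k\}\le4^k,\qquad u_k=2^{-k}\sqrt{N_k}\le1.$$

The terms $(n\mu_n)^{-1/2}$ with $4^{k-1}<\mu_n\le4^k$ have sum at most $4u_k$. Hence $\sum u_k=\infty$.

Let $J$ be the set of $k$ such that $N_k\ge1$ and

$$N_j\le2^{j-k}N_k\qquad(0\le j\le k). \tag{3.6}$$

If $N_k\ge1$ and $l$ maximizes $2^{-j}N_j$ over $j\le k$, then $l\in J$ and $u_k\le2^{-(k-l)/2}u_l$. Therefore $\sum_{k\in J}u_k=\infty$. By (3.6), we also have $N_k\ge c2^k$ on $J$.

Partition $J$ into consecutive finite blocks $I_1,I_2,\dots$ with $1\le\sum_{k\in I_i}u_k\le2$. For $k\in I_i$ define

$$s_k=\sum_{j\in I_i,\ j\ge k}u_j,\qquad\tau_k=\frac{s_k}{2^{k+2}\sqrt{N_k}},\qquad p_k=\frac{N_k}{\sum_{j\in I_i}N_j}.$$

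Then

$$\tau_k\le2^{-k-1},\qquad N_k\tau_k=\frac{s_ku_k}4,\qquad N_k\tau_k^2=\frac{s_k^2}{16\cdot4^k},\qquad\frac18\le\sum_{k\in I_i}N_k\tau_k\le1. \tag{3.7}$$

Distributing the work over scales according to the square roots $u_k$ has a counterpart in the function-theoretic argument of [14].

The algorithm runs in stages. Stage $i$ consists of $\lceil\frac1{20}\sum_{k\in I_i}N_k\rceil$ iterations. At each of them, draw $k_n\in I_i$ with probabilities $p_k$, independently of all other draws, and set

$$\varkappa_n=\tau_{k_n},\qquad\alpha_n=\varkappa_n/i.$$

Let $X_k$ be the total number of times that $k$ is drawn. It is binomial, with mean between $N_k/20$ and $N_k/20+1$. Since $\sum_{k\in J}1/N_k<\infty$, Chebyshev's inequality and the Borel–Cantelli lemma show that, almost surely,

$$N_k/40\le X_k\le N_k/10\qquad\text{for all large }k\in J. \tag{3.8}$$

By (3.7) and (3.8), the steps in every sufficiently late stage have sum at least $1/320$. Hence (3.5) holds almost surely. Also $\mathbb EX_k\le N_k$, so the expected sum of the steps in any stage is at most $1$.

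**Step 4 (A discounted mean-square inequality).** Fix a large integer $K$ and put $\lambda=4^K$. Let $l$ be the largest element of $J$ with $l\le K$. For $k\in J$ set

$$D_k=\begin{cases}16^{K-k}N_l/N_k,&k<K,\\1,&k\ge K.\end{cases}$$

We claim that, for every block $I$ and all numbers $a,b$ with $0\le b\le\lambda^2a$,

$$\sum_{k\in I}\frac{p_k}{D_k}\Big(a+\frac{\tau_k}2\Big(\tau_k-\frac2\lambda\Big)b\Big)\le a. \tag{3.9}$$

Let $s=\sum_{k\in I,\,k\ge K}u_k$, which may be zero. For $k\in I$ with $k\ge K$ we have $s_k\le s$, and the sum of $s_ku_k$ over these indices is at least $s^2/2$. Thus (3.7) gives

$$\sum_{k\in I,\ k\ge K}N_k\tau_k\Big(\tau_k-\frac2\lambda\Big)\le\frac{s^2}{12\lambda}-\frac{s^2}{4\lambda}=-\frac{s^2}{6\lambda}. \tag{3.10}$$

For $k\in I$ with $k<K$ we have $s_k\le s+2^{1-k}\sqrt{N_l}$, and therefore

$$\tau_k^2\le\frac{s^2}{8\cdot4^kN_k}+\frac{D_k}{2\lambda^2}.$$

Using $D_k\ge16^{K-k}$ and $b\le\lambda^2a$, we obtain

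$$\frac1{D_k}\Big(a+\frac{\tau_k^2b}2\Big)\le\frac a{16}+\frac a4+\frac b2\cdot\frac{s^2\,4^{k-K}}{8\lambda N_k}. \tag{3.11}$$

Multiply (3.11) by $N_k$ and sum over $k\in I$ with $k<K$. The resulting coefficient of $b/2$ is at most $s^2/(24\lambda)$, which is outweighed by (3.10). Dividing the total by $\sum_{k\in I}N_k$ proves (3.9).

**Step 5 (The total discount).** Put

$$W_K=(K-l+1)N_l,\qquad\Pi_K=\prod_{n\ge0}D_{k_n}=\prod_{k\in J,\ k<K}D_k^{X_k}.$$

As $K\to\infty$ we have $l\to\infty$. Since $(K-l+1)l\ge K$,

$$W_K/K\ge N_l/l\to\infty. \tag{3.12}$$

For $k=l-d$, (3.6) gives $N_k/N_l\le2^{-d}$. The inequality $x\log(1/x)\le\sqrt x$ on $(0,1]$ then yields

$$\sum_{k\in J,\ k<K}N_k\log D_k\le N_l\sum_{d\ge0}\Big(2^{-d}(K-l+d)\log16+2^{-d/2}\Big)\le9W_K.$$

The finitely many exceptions in (3.8) contribute $O(K)$ to $\log\Pi_K$, because $D_k\le64^K$. By (3.12), almost surely,

$$\Pi_K\le e^{W_K}\qquad\text{for all large }K. \tag{3.13}$$

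**Step 6 (Uniform approximation and strong convergence).** Keep $\lambda=4^K$, with $\lambda/4\ge\lambda_0$, and put

$$a_n=\|z_n^\lambda-z_n^{\lambda/4}\|^2,\qquad b_n=\|Gz_n^\lambda-Gz_n^{\lambda/4}\|^2.$$

These numbers depend only on $k_0,\dots,k_{n-1}$, and $b_n\le\lambda^2a_n$ by (3.2). Convexity of the squared norm, nonexpansiveness of $U$ and (3.2) give

$$a_{n+1}\le\alpha_na_0+(1-\alpha_n)a_n+\frac{\varkappa_n}2\Big(\varkappa_n-\frac2\lambda\Big)b_n. \tag{3.14}$$

Let $n_K$ be the total length of the first $2K$ stages. For $n\ge n_K$ we have $k_n\ge2K$, so $\varkappa_n\le1/\lambda$. It follows from (3.14) that $\sup_na_n=\max_{n\le n_K}a_n$.

By (3.9) and (3.14), the process

$$Z_n=\frac{a_n}{\prod_{j<n}D_{k_j}}+a_0\sum_{n\le j<n_K}\mathbb E\alpha_j\qquad(0\le n\le n_K)$$

is a nonnegative supermartingale. By Step 3, $Z_0\le(1+2K)a_0$. Lemma 2.5 gives

$$\mathbb P\Big(\sup_na_n>K^3\Pi_Ka_0\Big)\le3/K^2. \tag{3.15}$$

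This also holds when $a_0=0$, because the two trajectories then coincide.

Since $z_0\in\mathcal C_m(A)$ and $\mu_n/m_n\to\infty$, we have $\|B^nz_0\|\le C(\mu_n/16)^n$ for all $n\ge1$. Taking $n=N_l$, for which $\mu_n\le4^l$, we find

$$\sqrt{a_0}\le(\lambda/4)^{-N_l}\|B^{N_l}z_0\|\le C\,4^{-W_K}.$$

Combine this estimate with (3.12), (3.13), (3.15) and the Borel–Cantelli lemma. Almost surely, for all large $K$,

$$\sup_n\big\|z_n^{4^K}-z_n^{4^{K-1}}\big\|^2\le CK^3(e/16)^{W_K}\le4^{-K}.$$

Thus the convergence in (3.4) is uniform in $n$ along $\lambda=4^K$. By Step 2,

$$\limsup_{n\to\infty}\|z_n-q\|\le\sup_n\big\|z_n-z_n^{4^K}\big\|+\big\|q^{4^K}-q\big\|.$$

Letting $K\to\infty$ and using (3.3) completes the proof. $\square$

### 3.4. The Lower Bound

The next proof follows Keldysh's method [11]: a Cauchy integral produces a bounded functional that every iterate preserves.

**Theorem 3.3.** *Let $m$ be positive and nondecreasing, suppose that (N) fails, and fix $r>0$. There is a spectrally compatible problem with*

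$$\mathcal A_i=\mathcal H_i,\qquad\beta_1=\beta_2=\theta_2=0,\qquad\mathcal T=I,\qquad\theta_1(f,g)=\langle Mf,g-f\rangle,$$

*where $M$ is bounded, linear and monotone, such that $\Omega=\{0\}$. Moreover, there are $z_0\in\mathcal C_m(A)$ and a bounded linear functional $\varphi$ with*

$$\varphi(z)=1\qquad\text{for all }z\in z_0+\operatorname{span}\{Gz_0,G^2z_0,\dots\}. \tag{3.16}$$

*Consequently, whatever real parameters are used in (3.1), no subsequence of $(z_n)$ converges weakly to the solution.*

*Proof.* **Step 1 (The contour).** The sequence $t_n=(nm_n)^{-1/2}$ is strictly decreasing and summable. Put

$$\gamma_n=\frac{c_0}{n(n+1)}\sum_{j\le n}jt_j,\qquad c_0=\Big(2\sum_jt_j\Big)^{-1}.$$

Up to the factor $c_0/2$, this is a weighted mean of $t_1,\dots,t_n$, so $(\gamma_n)$ is strictly decreasing. Exchanging the order of summation gives $\sum\gamma_n=\frac12$, and hence $n\gamma_n\le\frac12$. Keeping only the terms with $j\le k$ gives

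$$\gamma_n\ge\tfrac12c_0\,t_k\,(k/n)^2\qquad(1\le k\le n). \tag{3.17}$$

Set $y_0=0$ and $y_n=e^2/\gamma_n$, so that $n\le y_n\le Cn^2$. Let $\xi$ be the even, piecewise linear function with nodes $\xi(y_n)=(n+1)/2$ for $n\ge0$. Define

$$\Gamma=\{\xi(y)+iy:y\in\mathbb R\},\qquad\mathcal V=\{w\in\mathbb C:\operatorname{Re}w\le\xi(\operatorname{Im}w)\}.$$

For $n\ge1$, let $\Gamma_n$ be the part of $\Gamma$ where $y_{n-1}\le|\operatorname{Im}w|<y_n$. Its length is $O(n^2)$, and on it

$$n/2\le\operatorname{Re}w\le n,\qquad|w|\le2y_n. \tag{3.18}$$

**Step 2 (A Cauchy formula).** The product $\Phi(w)=\prod_{j\ge1}(1-\gamma_jw)$ is entire. Let $w\in\mathcal V$ satisfy $y_{n-1}\le|\operatorname{Im}w|<y_n$. For $j<n$ we have $|1-\gamma_jw|\ge\gamma_jy_{n-1}\ge e^2$. For $j\ge n$ we have $|1-\gamma_jw|\ge1-n\gamma_j\ge e^{-2n\gamma_j}$. Therefore

$$|\Phi(w)|\ge e^{2(n-1)-n}=e^{n-2}. \tag{3.19}$$

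In particular, $\Phi$ has no zeros in $\mathcal V$.

The function $1/\Phi$ decays in $\mathcal V$ faster than every power of $|w|$. Where $\operatorname{Re}w\ge0$, this follows from (3.19) and $|w|\le Cn^2$. Where $\operatorname{Re}w\le0$, it follows from $|1-\gamma_jw|\ge\max\{1,\gamma_j|w|\}$.

Apply Cauchy's formula on $\mathcal V\cap\{|\operatorname{Im}w|\le y_n,\ \operatorname{Re}w\ge-y_n\}$ and let $n\to\infty$. With $\Gamma$ oriented upwards, every polynomial $p$ satisfies

$$p(0)=\frac1{2\pi i}\int_\Gamma\frac{p(w)}{w\,\Phi(w)}\,dw. \tag{3.20}$$

**Step 3 (The problem).** Let $\mathcal H_1=\mathcal H_2$ be the space of complex functions in $L^2(\Gamma,|dw|)$, with the real inner product $\operatorname{Re}\int f\bar g\,|dw|$. Define

$$\lambda(w)=\lambda_n=16y_n^2/n\qquad(w\in\Gamma_n).$$

By (3.18), $\operatorname{Re}(\lambda(w)/w)\ge2$.

Let $A$ be multiplication by $\sqrt{\lambda(w)}$ on its maximal domain. Let $M$ be multiplication by $r^{-1}(\lambda(w)/w-1)^{-1}$. This multiplier has positive real part and modulus at most $1/r$, so $M$ is bounded and monotone.

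We have $U=I$, and $S_2=(I+rM)^{-1}$ is multiplication by $1-w/\lambda(w)$. Thus $\Omega=\{0\}$, and $G$ acts on $\mathcal D_1$ as multiplication by $w$. All the mappings are multiplication operators, so the problem is spectrally compatible.

**Step 4 (The starting point).** Let $z_0=e^{-n/2}$ on $\Gamma_n$. By (3.17), $\lambda_n\le Cm_k(n/k)^3$ for $k\le n$. In particular $\lambda_n\le Cm_n\le Cm_k$ for $k\ge n$. Since $\max\{1,n/k\}\le12e^{n/(12k)}$, we get

$$\lambda_n^k\le(Cm_k)^ke^{n/4}\qquad(k,n\ge1).$$

It follows that

$$\|B^kz_0\|^2\le(Cm_k)^{2k}\sum_{n\ge1}\operatorname{length}(\Gamma_n)\,e^{-n/2}.$$

Hence $z_0\in\mathcal C_m(A)$.

**Step 5 (The conserved functional).** Define

$$\varphi(f)=\operatorname{Re}\,\frac1{2\pi i}\int_\Gamma\frac{f(w)}{z_0(w)\,w\,\Phi(w)}\,dw.$$

By (3.18) and (3.19), the kernel is $O(e^{-n/2})$ on $\Gamma_n$. It is therefore square integrable, and $\varphi$ is bounded. Formula (3.20) gives $\varphi(z_0)=1$ and $\varphi(G^kz_0)=0$ for $k\ge1$, which is (3.16).

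Finally, (3.1) reads $z_{n+1}=\alpha_nz_0+(1-\alpha_n)z_n-\rho_n\varkappa_nGz_n$. Every iterate lies in the affine space in (3.16), whereas $\varphi(0)=0$. $\square$

The same conclusion holds whenever $z_{n+1}$ is an affine combination of $z_0,\dots,z_n$ plus a linear combination of $Gz_0,\dots,Gz_n$. This includes inertial variants, even if their coefficients are chosen with full knowledge of the problem.

**Corollary 3.4.** *Let $m$ be positive and nondecreasing. The following statements are equivalent.*

- (i) *Condition (N) holds.*
- (ii) *A single law for the parameters makes (3.1) converge strongly to the nearest solution, almost surely, for each spectrally compatible problem and each $z_0\in\mathcal C_m(A)$.*
- (iii) *For each such problem and starting point, some choice of parameters gives $(z_n)$ a weak cluster point in $\Omega$.*

*Proof.* Theorem 3.2 gives (i)⇒(ii). The implication (ii)⇒(iii) is immediate, and Theorem 3.3 gives (iii)⇒(i). $\square$

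## 4. EXAMPLES

The following examples locate the threshold and explain the roles of non-monotone steps and of compatibility.

**Example 4.1 (The logarithmic scale).** Let $m_n=n\log^a(n+2)$ with $a\ge0$. Then (N) holds exactly when $a\le2$, while $\sum1/m_n=\infty$ exactly when $a\le1$.

For a concrete vector, let $A$ be multiplication by $\sqrt t$ on $L^2(e,\infty)$, and let $z_0(t)=\exp(-t/\log^at)$. For large $n$, integration over $[m_n,m_n+1]$ gives $\|B^nz_0\|\ge(cm_n)^n$. For $t\ge m_n$ we have $t/\log^at\ge cn\sqrt{t/m_n}$. Hence $t^n\sqrt{z_0(t)}\le(Cm_n)^n$ for all $t$, and so

$$\|B^nz_0\|^{1/n}\asymp m_n.$$

For $1<a\le2$, this vector is covered by Theorem 3.2 and is not quasi-analytic.

**Example 4.2 (Nonincreasing steps).** Take the operator and vector of Example 4.1 with $1<a\le2$. Let $U=I$ and $\mathcal A_2=\{0\}$, so that $G=B$ and $\Omega=\{0\}$. Suppose that the steps are positive and nonincreasing, the weights are nonnegative, $\rho_n\ge\rho>0$ and $\sum\alpha_n=\infty$.

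We have $z_n=P_n(B)z_0$, where $P_0=1$ and

$$P_{j+1}(t)=\alpha_j+(1-\alpha_j-\rho_j\varkappa_jt)P_j(t).$$

Put $h=\rho\varkappa_n/2$. If $ht\ge1$, induction gives $|P_j(t)|\ge(ht)^j$ for $j\le n$. Thus $h^n\|B^nz_0\|\le\|z_0\|+\|z_n\|$.

If $(z_n)$ is bounded, it follows that $\varkappa_n\le C/m_n$, which is summable. Lemma 2.4, applied to $|\langle z_n-z_0,v\rangle|$ for $v\in D(B)$, then gives $z_n\rightharpoonup z_0\notin\Omega$. Such steps therefore fail on a problem that the random steps solve.

**Example 4.3 (Compatibility cannot be omitted).** On $\ell^2$, let $Ae_j=je_j$ and $Ve_j=e_{j+1}$ for $j\ge1$. Take a problem of the form in Theorem 3.3 with

$$M=r^{-1}(I-V)(2I+V)^{-1}.$$

This bounded operator is monotone, since

$$\langle(I-V)x,(2I+V)x\rangle=\|x\|^2-\langle Vx,x\rangle\ge0.$$

Here $I-S_2=(I-V)/3$ and $\Omega=\{0\}$.

The vector $z_0=e_1$ belongs to every class $\mathcal C_m(A)$, and all iterates are finitely supported. The bounded functional $\varphi(x)=\sum x_j/j$ satisfies $\varphi(Gx)=0$ for finitely supported $x$. Hence $\varphi(z_n)=1$ for every choice of parameters. Without compatibility, even starting at an eigenvector does not guarantee convergence.

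## 5. APPLICATIONS

We specialize the main results to two standard problem classes.

### 5.1. Application to the Split Feasibility Problem

**Corollary 5.1.** *Suppose that $E_\lambda\mathcal A_1\subset\mathcal A_1$ and $F_\lambda\mathcal A_2\subset\mathcal A_2$ for all large $\lambda$, and that $\Omega=\{x\in\mathcal A_1\cap D(A):Ax\in\mathcal A_2\}$ is nonempty. Let $m$ satisfy (N), and let $z_0\in\mathcal C_m(A)$. With $S_i=P_{\mathcal A_i}$, $\mathcal T=I$ and the parameters of Theorem 3.2, the iteration (3.1) almost surely converges strongly to the point of $\Omega$ nearest to $z_0$.*

*Proof.* Let $x\in\mathcal H_1^\lambda$. The point $E_\lambda P_{\mathcal A_1}x$ belongs to $\mathcal A_1$ and is at least as close to $x$ as $P_{\mathcal A_1}x$. The two points therefore coincide. The same argument applies to $\mathcal A_2$, so the problem is spectrally compatible. $\square$

For instance, $A$ may be multiplication by any real measurable function on $L^2$. The sets may then be intersections of centred $L^p$ balls and pointwise order intervals containing zero.

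### 5.2. Application to Krylov Solvability

Following [6], a solution $f$ of $Gf=g$ is a *Krylov solution* if it lies in the closed span of $g,Gg,G^2g,\dots$.

**Corollary 5.2.** *Let $R$ be a firmly nonexpansive linear operator on $\mathcal H_2$ that preserves $\mathcal H_2^\lambda$ for all large $\lambda$. Suppose that $G=A^*RA$ is injective. If $m$ satisfies (N), then every $f\in\mathcal C_m(A)$ is a Krylov solution for the datum $g=Gf$. If (N) fails, this conclusion is false for some such $A$, $R$ and $f$.*

*Proof.* Apply Theorem 3.2 with $S_1=\mathcal T=I$, $S_2=I-R$ and $z_0=f$. Since $\Omega=\{0\}$, some realization satisfies $z_n\to0$. Each $f-z_n$ lies in the span of $g,Gg,\dots$, which proves the first assertion. The second follows from (3.16). $\square$

## 6. CONCLUSION

For spectrally compatible problems, the algorithm of [1] can be extended to unbounded operators on the whole class $\mathcal C_m(A)$ exactly when $\sum(nm_n)^{-1/2}=\infty$. Random parameters that use no information beyond $m$ reach this threshold. Parameters chosen with full knowledge of the problem cannot pass it.

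The lower bound concerns a fixed resolvent parameter and methods that use the coupling through $G$. It does not apply to methods that evaluate $(I+A^*A)^{-1}$, for example. The convergence theorem assumes exact evaluations and gives no rate. We do not know whether one deterministic schedule can reach the same threshold on all spectrally compatible problems.
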